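# Likelihood Maxima and Global Convergence of EM in Mixture Models with an Unknown Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the population likelihood of a univariate mixture with $m$ components when the weights, locations and scale are all estimated. The components come from a smooth Pólya frequency family, which covers normal and logistic mixtures and, after taking logarithms, Weibull mixtures of unknown shape. Under a common scale, we show that every stationary point with at least $m$ distinct components is the true mixture, and that no other density in the model is a local maximum. These results hold for every $m$, every number $k\ge m$ of fitted components, and without separation. The standard EM algorithm therefore recovers all parameters from any start that beats the best fit with $m-1$ components. Under unequal scales the conclusion fails: a single three-component normal mixture can have arbitrarily poor local maxima with $k$ distinct components for every $k\ge2$.

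## 1 Introduction

We study whether the likelihood of a correctly specified finite mixture has suboptimal local maxima in the limit of infinitely many observations. Srebro (2007) posed this question to explain the behaviour of the EM algorithm (Dempster et al., 1977). For normal components of known variance and equal weights, there are no such maxima with two components (Xu et al., 2016; Daskalakis et al., 2017), but there can be with three (Jin et al., 2016). A related conjecture is that fitting extra components makes randomly initialised EM converge to the truth (Chen et al., 2024; Zhou et al., 2025).

Estimating the weights improves the picture. Xu et al. (2018) established this for two symmetric normal components. A recent preprint (arXiv:2612.34252) proves global convergence of population EM over the weights and means of univariate normal mixtures of any order. Zhou et al. (2025) proved the over-parameterisation conjecture for gradient EM with well-separated components. In all these results the variance is held fixed, whereas in applications it is usually estimated. The guarantees known to us for an estimated variance are local (Cai et al., 2019) or concern special cases, such as data from a single normal distribution (Dwivedi et al., 2020).

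An unknown scale changes the geometry of the problem. Each true component can be imitated to arbitrarily high order by a cluster of narrower ones. As the number of fitted components grows, nearly optimal fits can thus lie far from the true parameter, and a local expansion cannot rule out stationary points among them. We use a global count instead. Two mixtures with $j$ components, each having its own common scale, cross at most $2j$ times, whereas the likelihood equations impose $2j+1$ independent conditions.

Counting sign changes is classical in nonlinear approximation (Braess, 1986) and in moment methods for mixtures (Lindsay and Roeder, 1997). Lindsay (1989) treated the moment equations for an unknown common normal variance, and Kalai et al. (2010) bounded crossings of normal mixtures by deconvolving to the smallest variance. Here we apply these ideas to the likelihood equations, including the equation for the scale.

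The paper has four main results. First, under a common scale, every suboptimal stationary point has too few distinct components and too large a scale. Second, each such point can be improved by an explicit, arbitrarily small change of the density. Third, with unequal normal variances, no amount of over-parameterisation removes bad local maxima. Together these answer Srebro's question on the line for both ways of estimating the variance. Fourth, under a common scale, we obtain global convergence of EM above a likelihood threshold that does not depend on the number of fitted components. This yields guarantees for random starts and for restarted EM.

## 2 Finite mixtures from a Pólya frequency family

### 2.1 Model and population likelihood

For a density $f$ on $\mathbb R$, write $f_{\mu,\sigma}(x)=\sigma^{-1}f\{(x-\mu)/\sigma\}$.

**Assumption 1 (Component family).** The density $f$ is positive and real analytic on $\mathbb R$. It is the density of
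$$
Z=\sqrt\gamma\,V_0+\sum_{\ell\ge1}a_\ell(V_\ell-1),\qquad \gamma\ge0,\quad \sum_\ell a_\ell^2<\infty, \tag{1}
$$
where $V_0$ is standard normal, $V_1,V_2,\ldots$ are standard exponential, and all are independent. In addition, $\mathrm E|\log f(\alpha Z+\beta)|<\infty$ for all $\alpha>0$ and $\beta\in\mathbb R$.

Up to centring, examples are the normal density, the logistic density (coefficients $\pm1,\pm\frac12,\ldots$) and the extreme-value density $\exp(z-e^z)$ (coefficients $-1,-\frac12,\ldots$). The last describes the logarithm of a Weibull variable with shape $1/\sigma$.

Densities of the form (1) are Pólya frequency functions (Schoenberg, 1951). We use two of their standard properties (Karlin, 1968). They are log-concave, so $\log f(z)\le C-c|z|$ for some constants $C,c>0$. They are also variation diminishing: for $y_1<\cdots<y_N$, the function $\sum_i c_if(x-y_i)$ has no more sign changes than the sequence $c_1,\ldots,c_N$. We write $S(g)$ for the number of sign changes of $g$, ignoring zeros. A bound on $S$ is preserved under pointwise limits.

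Let $\mathcal M_k$ be the set of densities
$$
p=\sum_{i=1}^j w_if_{\mu_i,\sigma},\qquad j\le k,\quad w_i>0,\quad \sum_iw_i=1 .
$$
The parameter is $\theta=(w,\mu,\sigma)$ and the mixing distribution is $G=\sum_iw_i\delta_{\mu_i}$. The *order* of $p$ is its number of distinct locations. The data have density $p_*=\sum_{i=1}^m\pi_if_{\nu_i,\sigma_*}$, with order $m$ and mixing distribution $G_*$. The population log likelihood is
$$
L(p)=\int p_*\log p=L(p_*)-\mathrm{KL}(p_*\,\|\,p),
$$
which we also write as $L(\theta)$.

The function $-\log f(\alpha x+\beta)$ is convex in $(\alpha,\beta)$ and bounded below. On a compact parameter set, it and its gradient are therefore controlled by its values at finitely many parameter points. These values are integrable by Assumption 1, so $L$ can be differentiated under the integral. Put
$$
r=p_*/p,\qquad D(\mu)=\int r f_{\mu,\sigma}.
$$
Then $D-1$ is the gradient function of Lindsay (1983). We call $p$ *stationary* if it solves the likelihood equations
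$$
\int r f_{\mu_i,\sigma}=1,\quad \int r\,\partial_\mu f_{\mu_i,\sigma}=0\quad(i=1,\ldots,j),\qquad \int r\,\partial_\sigma p=0 . \tag{2}
$$
These equations are unchanged when coincident components are merged.

### 2.2 Crossings and identifiability

The following bound depends only on the mixture with the smaller scale.

**Proposition 1 (Crossings).** *Let $p=\sum_{i=1}^jw_if_{\mu_i,\sigma}$ and $q=\sum_{i=1}^{j'}w_i'f_{\mu_i',\sigma'}$, where the coefficients are positive but need not sum to one, and $\sigma\le\sigma'$.*

*(a) $S(q-p)\le2j$.*

*(b) If $p=q$, then $\sigma=\sigma'$ and the two mixing measures coincide.*

For $p$ of order $j$, define the tangent space
$$
T_p=\operatorname{span}\{f_{\mu_i,\sigma},\ \partial_\mu f_{\mu_i,\sigma}\ (i=1,\ldots,j),\ \partial_\sigma p\}.
$$
The crossing bound passes to this space.

**Lemma 1 (Sign patterns in the tangent space).** *The space $T_p$ has dimension $2j+1$, and $S(g)\le2j$ for all $g\in T_p$. For every nonzero real analytic function $h$ with $S(h)\le2j$, there is a nonzero $g\in T_p$ with $gh\ge0$ on $\mathbb R$.*

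Appendix A proves both results.

## 3 Stationary points and local maxima

A density is a *local maximum* in a class if it maximises $L$ over an $L^1$-neighbourhood of itself in that class. This definition does not depend on how the mixture is parameterised. Every local maximum in $\mathcal M_k$ is stationary.

### 3.1 Common scale

**Theorem 1 (Stationary points).** *Under Assumption 1, every stationary mixture $p\ne p_*$ has order less than $m$ and scale $\sigma>\sigma_*$.*

*Proof.* Let $p\ne p_*$ be stationary of order $j$, and suppose that $\sigma\le\sigma_*$ or $j\ge m$. If $\sigma\le\sigma_*$, Proposition 1 gives $S(p_*-p)\le2j$. Otherwise it gives $S(p_*-p)\le2m\le2j$. By Lemma 1, some nonzero $g\in T_p$ satisfies $g(p_*-p)\ge0$. Both factors are analytic and nonzero, so
$$
\int(r-1)g=\int\frac{(p_*-p)g}{p}>0 .
$$
However, (2) says that this integral vanishes for each generator of $T_p$. ∎

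Thus a solution of the likelihood equations with at least $m$ distinct components is always the global maximum. Solutions of lower order do exist; the best one-component fit is an example when $m\ge2$. Two kinds of move suffice to leave them.

An *insertion* replaces $p$ by $(1-\varepsilon)p+\varepsilon f_{\mu,\sigma}$, as in the greedy method of Li and Barron (1999). For normal components we also use a variant of the splitting move of Ueda et al. (2000). Take $f$ to be the standard normal density $\phi$, and let $H_N$ follow the $N$-point Gauss–Hermite quadrature distribution for $\phi$. A *split* keeps some or all of the locations $\mu_i$, assigns them weights $v_i$ summing to one, and forms
$$
q_\delta=\sum_i v_i\,\mathrm E\,\phi_{\mu_i+\delta H_N,\ \sqrt{\sigma^2-\delta^2}},\qquad 0<\delta<\sigma . \tag{3}
$$

**Theorem 2 (No spurious local maxima).** *Under Assumption 1, let $p\ne p_*$ be stationary. Every $L^1$-neighbourhood of $p$ contains a density $q\in\mathcal M_m$ with $L(q)>L(p)$. If $f$ is not normal, $q$ can be obtained by an insertion. If $f$ is normal, it can be obtained by an insertion or a split. Consequently, $p_*$ is the only local maximum in $\mathcal M_k$ for every $k\ge m$.*

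Appendix B contains the proof.

*Remark 1 (Redundant coordinates).* A density of order less than $k$ has many $k$-component parameterisations, and a small insertion need not be a small change in these coordinates. In coordinates, Theorem 1 says that for $k\ge m$ any suboptimal critical point with positive weights has coincident locations. Moving weight between them leaves $L$ unchanged, so such a point is never a strict local maximum.

### 3.2 Unequal scales

Let $\mathcal U_k$ be the class of normal mixtures $\sum_iw_i\phi_{\mu_i,\sigma_i}$ with at most $k$ components. Both theorems fail in this class, however large $k$ is.

**Theorem 3 (Bad local maxima of every order).** *For every $K>0$, there is a three-component normal mixture $p_*$ on $\mathbb R$ for which the following hold for all $k\ge2$.*

*(a) There is a local maximum $p$ in $\mathcal U_k$ with exactly $k$ distinct components of positive weight and $\mathrm{KL}(p_*\,\|\,p)>K$.*

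*(b) From a nonempty open set of initial parameters, all iterates $p_t$ of population EM for $\mathcal U_k$ satisfy $\mathrm{KL}(p_*\,\|\,p_t)>K$.*

The construction is in Appendix C. One broad fitted component covers two true clusters, and the other $k-1$ are confined near a small spike between them. The maximum principle for the heat equation forces these components to remain distinct and to keep positive weight.

## 4 Convergence of the EM algorithm

### 4.1 A likelihood threshold

We return to the common-scale model. Let $\tau_i^\theta=w_if_{\mu_i,\sigma}/p$ be the posterior probabilities. For a data distribution $P$, put $L_P(\theta)=\int\log p\,\mathrm dP$ and
$$
F_P(\tau,\theta')=\int\sum_i\tau_i\log\frac{w_i'f_{\mu_i',\sigma'}}{\tau_i}\,\mathrm dP .
$$
Then $F_P(\tau,\theta')\le L_P(\theta')$, with equality at $\tau=\tau^{\theta'}$ (Neal and Hinton, 1998). EM takes $\theta_{t+1}$ to be a maximiser of $F_P(\tau^{\theta_t},\cdot)$. The tail bound on $f$ ensures that a maximiser exists when $P$ is not a point mass. Population EM uses the law $P_*$ with density $p_*$. Sample EM uses the empirical law of $n$ independent observations, and we denote its iterates by $\theta_{n,t}$.

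Define
$$
\lambda_{m-1}=\sup_{p\in\mathcal M_{m-1}}L(p),\qquad d(\theta)=|\sigma-\sigma_*|+d_{\mathrm{Pr}}(G,G_*),
$$
where $\lambda_0=-\infty$ and $d_{\mathrm{Pr}}$ is the Prokhorov distance.

**Theorem 4 (Global convergence).** *Under Assumption 1, $\lambda_{m-1}<L(p_*)$. Let $\theta_0$ have any finite number of components and satisfy*
$$
L(\theta_0)>\lambda_{m-1}. \tag{4}
$$

*(a) Population EM started at $\theta_0$ satisfies $d(\theta_t)\to0$ and $L(\theta_t)\to L(p_*)$.*

*(b) Almost surely, for all such $\theta_0$, sample EM satisfies $\lim_{n\to\infty}\limsup_{t\to\infty}d(\theta_{n,t})=0$.*

The proof, in Appendix D, places no constraints on the iterates. Surplus components merge or lose their weight, and the scale is recovered without knowledge of $m$.

### 4.2 Random starts and restarts

Because the threshold (4) does not depend on $k$, it can be reached by over-parameterisation. Let $\pi_{\min}=\min_i\pi_i$.

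**Proposition 2 (Random initialisation).** *For every $\Delta>0$ there is $h_0=h_0(f,\Delta)>0$, and for every $h\in(0,h_0]$ there is $C=C(f,\Delta,h)$, with the following property. Suppose that $L(p_*)-\lambda_{m-1}\ge\Delta$, that $0<\delta<1$, and that*
$$
k\ge C\,\pi_{\min}^{-1}\log(2m/\delta).
$$
*Take $k$ independent draws from $p_*$ as initial locations, with equal weights and scale $h\sigma_*$. Then (4) holds with probability at least $1-\delta$.*

This is also proved in Appendix D. Every true mixture satisfies the hypothesis for some $\Delta>0$. The over-parameterisation conjecture therefore holds on the line with an estimated common scale, provided the initial scale is small enough. If restarts are allowed, no extra components are needed.

**Corollary 1 (Finitely many restarts).** *Fix $k\ge m$ and any start in $\mathcal M_k$. In each round, run population EM, take a limit point, merge coincident components and discard empty ones. Restart from an insertion or, for normal $f$, a split that lies in $\mathcal M_k$ and gains at least half the supremum of the gains of such moves. Stop when no move increases $L$. This procedure stops at $p_*$ after finitely many rounds.*

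*Proof.* By Lemma 2 in Appendix D, the limits $p_1,p_2,\ldots$ are stationary. By Theorems 1 and 2, the procedure can stop only at $p_*$. Suppose that it never stops. Then every $p_s$ has order less than $m$, and the gains tend to zero because $L$ is bounded above.

Lemma 2 gives a stationary subsequential limit $p$, of order less than $m$, with $L(p)=\lim L(p_s)$. Theorem 2 gives a move from $p$ to some $q\in\mathcal M_m$ with $L(q)>L(p)$. Apply the same move to $p_s$ along the subsequence; for a split, keep one location converging to each location of $p$. The resulting densities $q_s\in\mathcal M_m$ converge pointwise to $q$. A component with convergent parameters and positive limiting weight gives an integrable lower bound for $\log q_s$. Fatou's lemma yields $\liminf L(q_s)\ge L(q)>L(p)$, so the gains do not tend to zero. ∎

### 4.3 An unknown covariance matrix

The results extend to multivariate normal mixtures whose true means are collinear. This includes every two-component mixture with a common covariance matrix. The fitted means are unrestricted.

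**Corollary 2 (Collinear means).** *Let $p_*$ be a normal mixture on $\mathbb R^d$ with $m$ distinct collinear means and a common covariance matrix. Fit a normal mixture with unknown weights, means and common covariance matrix $\Sigma$. Every stationary point with at least $m$ distinct means equals $p_*$, and Theorem 4(a) holds with $\Sigma$ in place of $\sigma$.*

*Proof.* After an affine change of coordinates, the true covariance is $I$ and the true means lie on the first axis. With $X\sim p_*$, stationarity gives
$$
\mathrm E\{\tau_i(X-\mu_i)\}=0,\qquad \sum_i\mathrm E\{\tau_i(X-\mu_i)(X-\mu_i)^\top\}=\Sigma ,
$$
where $\tau_i$ is evaluated at $X$. For $v$ orthogonal to the first axis, put
$$
\xi(x)=v^\top x+\partial_v\log p(x)=v^\top(I-\Sigma^{-1})x+\sum_i\tau_i(x)\,v^\top\Sigma^{-1}\mu_i .
$$
We use Gaussian integration by parts, as Chen et al. (2024) do for known covariance. It gives $\mathrm E(\tau_i\,v^\top X)=\mathrm E\,\partial_v\tau_i=-\mathrm E(\tau_i\,\partial_v\log p)$, so $\mathrm E(\tau_i\xi)=0$. Also $\mathrm E(X\,v^\top X)=v=-\mathrm E(X\,\partial_v\log p)$, so $\mathrm E(X\xi)=0$. Hence $\mathrm E\xi^2=0$ and $\xi\equiv0$.

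The $\tau_i$ are bounded, so $\Sigma^{-1}v=v$. They are linearly independent after coincident components are merged, so $v^\top\mu_i=0$ for all $i$. Thus $p$ is the product of a stationary univariate mixture and a standard normal density, and Theorem 1 applies. The convergence statement is verified at the end of the proof of Theorem 4. ∎

## 5 Discussion

For univariate mixtures, the effect of estimating the scale depends on whether it is shared. With a common scale, the only suboptimal solutions of the population likelihood equations are fits that have lost components, and each can be improved by a small insertion or split. With separate normal variances, bad local maxima occur at every model size, even with all components distinct and of positive weight.

The convergence results give no iteration bounds or statistical rates. We also do not claim that EM without restarts avoids collapsed fits when it starts below the threshold (4). Quantitative bounds, and multivariate mixtures with non-collinear means, are left open.

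## Appendix A. Crossings and the tangent space

*Proof of Proposition 1.* Put $c=\sigma/\sigma'\le1$. Let $V,V'$ be standard exponential and let $B$ be Bernoulli with mean $1-c$, all independent. Then $cV+BV'$ is standard exponential, because
$$
\frac1{1-\mathrm ict}\Big(c+\frac{1-c}{1-\mathrm it}\Big)=\frac1{1-\mathrm it}.
$$
Applying this to each exponential term of (1) shows that $\sigma'Z$ has the law of $\sigma Z+R$, where
$$
R=\sigma'\Big[\sqrt{\gamma(1-c^2)}\,V_0'+\sum_\ell a_\ell\{B_\ell V_\ell'-(1-c)\}\Big]
$$
is independent of $Z$. Hence $q=\int f_{\mu,\sigma}\,\mathrm dH(\mu)$, where $H$ is the convolution of the mixing measure of $q$ with the law of $R$.

Approximate $H$ weakly by finitely supported positive measures. This exhibits $q-p$ as a pointwise limit of finite combinations of translates of $f_{0,\sigma}$, each with at most $j$ negative coefficients. Such a coefficient sequence has at most $2j$ sign changes. The variation-diminishing property proves (a).

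The characteristic function $\hat f$ has no real zeros, so $p=q$ implies $H=\sum_iw_i\delta_{\mu_i}$. If $c<1$, then $R$ has unbounded support, which makes this impossible. Thus $c=1$ and $R=0$, proving (b). ∎

We next record a formula for the scale derivative. Either $\gamma>0$ or, since $f$ is smooth, infinitely many $a_\ell$ are nonzero. In both cases $f',f''\in L^1$; in the second case this follows because the derivative of an exponential density is a finite signed measure. From (1),
$$
t\hat f'(t)=\hat f(t)\Big[-\gamma t^2+\sum_\ell\Big\{\frac1{1-\mathrm ia_\ell t}-1-\mathrm ia_\ell t\Big\}\Big].
$$
Uniqueness of Fourier transforms gives
$$
-\{zf(z)\}'=\gamma f''(z)+\sum_\ell\mathrm E\{f(z-a_\ell V)-f(z)+a_\ell Vf'(z)\}.
$$
The series converges in $L^1$, since its terms have norms at most $a_\ell^2\|f''\|_1$. Therefore, if $\rho$ is bounded and continuous and $u(\mu)=\int\rho f_{\mu,\sigma}$, then
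$$
\sigma\int\rho\,\partial_\sigma f_{\mu,\sigma}
=\gamma\sigma^2u''(\mu)+\sum_\ell\mathrm E\{u(\mu+\sigma a_\ell V)-u(\mu)-\sigma a_\ell Vu'(\mu)\}. \tag{5}
$$

*Proof of Lemma 1.* Write an element of $T_p$ as
$$
g=\sum_i(\alpha_if_{\mu_i,\sigma}+\beta_i\partial_\mu f_{\mu_i,\sigma})+\kappa\,\partial_\sigma p .
$$
It is the pointwise limit of $(p_t-p)/t$ as $t\downarrow0$, where
$$
p_t=\sum_i(w_i+t\alpha_i)f_{\mu_i+t\beta_i/w_i,\ \sigma+t\kappa}.
$$
For small $t$, both $p_t$ and $p$ have $j$ positive coefficients. Proposition 1 gives $S(p_t-p)\le2j$, whichever scale is smaller. Hence $S(g)\le2j$.

To find the dimension, suppose that $g=0$. Choose a real Schwartz function $\zeta$ that has compactly supported Fourier transform and is nonzero at every $\mu_i$. Put $u(\mu)=\zeta(\mu)^2\prod_i(\mu-\mu_i)^2$. Then $u>0$ almost everywhere, $u(\mu_i)=u'(\mu_i)=0$ and $u''(\mu_i)>0$.

The Fourier transform of $u$ is smooth and compactly supported, and $\hat f$ is smooth and has no zeros. Hence $u(\mu)=\int\rho f_{\mu,\sigma}$ for a real Schwartz function $\rho$. Now $0=\int\rho g=\kappa\int\rho\,\partial_\sigma p$, and the last integral is positive by (5). So $\kappa=0$. Taking Fourier transforms then gives $\sum_i(\alpha_i+\mathrm i\beta_it)e^{\mathrm it\mu_i}=0$ for all $t$, so all coefficients vanish. Thus $\dim T_p=2j+1$.

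For the last assertion we use a result of Jones and Karlovitz (1970). Suppose every element of an $N$-dimensional subspace of $C[x_0,x_N]$ has at most $N-1$ sign changes. Then, for any $x_0<x_1<\cdots<x_N$, the subspace contains a nonzero $g$ with $(-1)^ig\ge0$ on $[x_{i-1},x_i]$ for each $i$.

Let $A$ be so large that all sign changes of $h$ lie in $(-A,A)$. By analyticity, the restriction of $T_p$ to $[-A,A+1]$ still has dimension $2j+1$. As interior division points, take the sign changes of $h$ and $2j-S(h)$ further points in $(A,A+1)$. After a choice of sign, we obtain a nonzero $g_A\in T_p$ with $g_Ah\ge0$ on $[-A,A]$. Normalise $g_A$ in a fixed norm on $T_p$, and take a subsequential limit as $A\to\infty$. ∎

## Appendix B. Ascent from a collapsed fit

*Proof of Theorem 2.* By Theorem 1, $p$ has order $j<m$ and $\sigma>\sigma_*$. The slope of $\log f$ is bounded away from zero in both tails. It follows that $f_{\nu,\sigma_*}(x)/f_{\mu,\sigma}(x)\to0$ as $|x|\to\infty$, for all $\mu$ and $\nu$. Hence $r$ and $D$ are bounded and vanish at infinity.

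By monotone convergence, the right derivative of $L\{(1-\varepsilon)p+\varepsilon f_{\mu,\sigma}\}$ at $\varepsilon=0$ is $D(\mu)-1$. If $D(\mu)>1$ for some $\mu$, a small insertion proves the claim.

Suppose instead that $D\le1$ everywhere. Equations (2) and (5) give
$$
0=\sum_iw_i\Big[\gamma\sigma^2D''(\mu_i)+\sum_\ell\mathrm E\{D(\mu_i+\sigma a_\ell V)-1\}\Big].
$$
Each $\mu_i$ maximises $D$, so every term is nonpositive. A term with $a_\ell\ne0$ would be negative, because $D$ vanishes at infinity. Hence $f$ is normal, and we may take $f=\phi$.

By Proposition 1, the function $h(x)=\{r(x)-1\}\phi_{0,\sigma}(x)$ has at most $2m$ sign changes. Moreover,
$$
e^{\mu^2/(2\sigma^2)}\{D(\mu)-1\}=\int h(x)e^{\mu x/\sigma^2}\,\mathrm dx .
$$
By the classical rule of signs, this transform has at most $S(h)$ real zeros, counted with multiplicity. To see this, let $x_1$ be a sign change of $h$. Multiplying the transform by $e^{-\mu x_1/\sigma^2}$ and differentiating replaces $h$ by a multiple of $(x-x_1)h$. This removes one sign change and, by Rolle's theorem, at most one zero. Induction reduces the claim to the case $S(h)=0$, in which there are no zeros.

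Each $\mu_i$ is a zero of $D-1$ of even order. Let $2N$ be the smallest of these orders. Then
$$
Nj\le m,\qquad \sum_iw_iD^{(2N)}(\mu_i)<0 . \tag{6}
$$
The split (3) with all locations kept and $v_i=w_i$ therefore belongs to $\mathcal M_m$.

Let $\mathrm{He}_l$ be the monic Hermite polynomials. Their generating function shows that the coefficient of $\delta^l$ in the Taylor expansion of $\phi_{\mu+\delta z,\sqrt{\sigma^2-\delta^2}}$ is $(-1)^l\mathrm{He}_l(z)\phi_{\mu,\sigma}^{(l)}/l!$. The quadrature is exact below degree $2N$, so $\mathrm E\,\mathrm{He}_l(H_N)=0$ for $1\le l<2N$. Applying exactness to $\mathrm{He}_{2N}-\mathrm{He}_N^2$, and using $\mathrm{He}_N(H_N)=0$, gives $\mathrm E\,\mathrm{He}_{2N}(H_N)=-N!$.

For $\delta\le\sigma/2$, each $\delta$-derivative of $q_\delta(x)$ is bounded by $Ce^{C|x|}p(x)$. Here $C$ denotes constants independent of $x$ and $\delta$. Consequently,
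$$
q_\delta-p=-\frac{N!}{(2N)!}\delta^{2N}p^{(2N)}+O\big(\delta^{2N+1}e^{C|x|}p\big),\qquad \frac p{q_\delta}\le Ce^{C|x|+C\delta^2x^2}.
$$
The inequality $\log y\ge(y-1)-(y-1)^2/y$ now gives, for small $\delta$,
$$
\begin{aligned}
L(q_\delta)-L(p)&\ge\int r(q_\delta-p)-O(\delta^{4N})\\
&=-\frac{N!}{(2N)!}\delta^{2N}\sum_iw_iD^{(2N)}(\mu_i)+O(\delta^{2N+1}).
\end{aligned}
$$
By (6), this is positive for small $\delta$. Also $q_\delta\to p$ in $L^1$. Since every local maximum is stationary, the last assertion follows. ∎

## Appendix C. The unequal-variance construction

*Proof of Theorem 3.* Let $q=\frac12\phi_{-a,b}+\frac12\phi_{a,b}$ with $a^2+b^2=1$. This density has mean zero and variance one, and its entropy exceeds that of $\phi_{0,b}$ by at most $\log2$. Hence $\mathrm{KL}(q\,\|\,\phi)\ge\log\{1/(2b)\}$. Choose $b<1/2$ so small that this divergence exceeds $K+1$ and $q(0)/\phi(0)<1/2$.

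For $0<\eta\le1/4$, define sets of broad and narrow components,
$$
\mathcal B=\{(\mu,\sigma):|\mu|\le\eta,\ |\sigma-1|\le\eta\},\qquad
\mathcal N=\{(\mu,\sigma):|\mu|\le\eta,\ 0\le\sigma\le\eta\},
$$
with the convention $\phi_{\mu,0}=0$. For a normal density $g$ with parameters in $\mathcal B$, the ratio $q/g$ is uniformly bounded and is jointly continuous in $x$ and the parameters. We can therefore fix $\eta$ so small that
$$
\int(q/g)\,\phi_{\mu,\sigma}\le\tfrac12\qquad\text{for all such $g$ and all }(\mu,\sigma)\in\mathcal N . \tag{7}
$$
The true density is
$$
p_*=(1-\varepsilon)q+\varepsilon\phi_{0,s},\qquad\varepsilon=2s,
$$
where $s>0$ will be small and independent of $k$.

Let $\Theta$ be the compact parameter set with one component $g$ in $\mathcal B$ and $k-1$ components in $\mathcal N$. The latter have nonnegative weights with sum $W\le1/2$, and $g$ has weight $1-W$. The function $L$ is continuous on $\Theta$. Indeed, convergence of parameters gives almost everywhere convergence of densities. Uniform integrability follows from $\log p\ge-C(1+x^2)$, $(\log_+p)^2\le p$ and the boundedness of $p_*$. We show that every maximiser of $L$ on $\Theta$ is interior and has distinct components.

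*The broad component.* By (7) and $\log y\le y-1$,
$$
\int q\log p\le\int q\log g-\frac W2=\int q\log\phi-\mathrm{KL}(\phi\,\|\,g)-\frac W2 .
$$
Also $\int\phi_{0,s}\log(p/\phi)\le\mathrm{KL}(\phi_{0,s}\,\|\,\phi)\le\log(1/s)$. Hence, throughout $\Theta$,
$$
L(p)-L(\phi)\le-(1-\varepsilon)\{\mathrm{KL}(\phi\,\|\,g)+W/2\}+2s\log(1/s). \tag{8}
$$
By lower semicontinuity, $\mathrm{KL}(p_*\,\|\,\phi)>K+1$ for small $s$. For small $s$, (8) thus gives $\mathrm{KL}(p_*\,\|\,p)>K$ throughout $\Theta$.

At a maximiser, the left side of (8) is nonnegative, since $\phi$ is represented in $\Theta$. Therefore $W\to0$ and the parameters of $g$ tend to $(0,1)$ as $s\to0$, uniformly in $k$. In particular, for small $s$, we have $W<1/2$ and $g$ is interior to $\mathcal B$.

*The narrow components.* Fix a maximiser $p$. A component with $\sigma=0$ has weight zero, since transferring its weight to $g$ would otherwise increase $L$. Put $D(\mu,\sigma)=\int r\phi_{\mu,\sigma}$ for $\sigma>0$, where $r=p_*/p$ is bounded and continuous. Varying the weights shows that $D=1$ at every component of positive weight.

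For small $s$ we have $\phi_{0,s}/g\le C\phi_{0,2s}$, with $C$ independent of $s$ and $k$. Since $p\ge(1-W)g$, (7) gives, on $\mathcal N$,
$$
D(\mu,\sigma)\le\frac{\frac12+C\varepsilon\,\phi_{0,\sqrt{4s^2+\sigma^2}}(\mu)}{1-W}
\le\frac{\frac12+C\varepsilon/\max(|\mu|,\sigma)}{1-W}.
$$
For small $s$, this is less than one when $\max(|\mu|,\sigma)=\eta$. Every narrow component of positive weight is therefore interior to $\mathcal N$. We now fix $s$.

*Distinctness.* Suppose that fewer than $k-1$ distinct narrow components have positive weight. Then any component of $\mathcal N$ can be inserted with small weight without leaving $\Theta$. So $D\le1$ on $\mathcal N$, and letting $\sigma\downarrow0$ gives $r\le1$ on $[-\eta,\eta]$.

If $W=0$, this contradicts $r(0)\ge\varepsilon\phi_{0,s}(0)/g(0)\ge3/2$. If $W>0$, then $D$ attains its maximum over $\mathcal N$ at an interior point. But $D$ solves the heat equation in $(\mu,\sigma^2/2)$. By the strong maximum principle (Evans, 2010, Section 2.3), a solution that attains its maximum at an interior point of a rectangle is constant on that rectangle at all earlier times. Letting $\sigma\downarrow0$ gives $r=1$ on $(-\eta,\eta)$. Analyticity then gives $p=p_*$, which contradicts $\mathrm{KL}(p_*\,\|\,p)>K$.

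*Conclusion.* Every maximiser $p$ is thus interior to $\Theta$ and has $k$ distinct components. Suppose that densities in $\mathcal U_k$ converge to $p$ in $L^1$. Along a subsequence, their weights converge, and each component converges vaguely to a normal law, a point mass or zero. Distinct normal densities are linearly independent, so the limits must be exactly the $k$ components and weights of $p$. The parameters therefore converge up to relabelling, and (a) follows.

The set of maximisers is compact and interior to $\Theta$. It consists of stationary points, which are fixed points of the continuous EM map. It therefore has an open neighbourhood $U\subset\operatorname{int}\Theta$ that EM maps into $\Theta$. For small $\delta>0$, the set $\{\theta\in\Theta:L(\theta)>\max_\Theta L-\delta\}$ lies in $U$ and is open. It is invariant because EM does not decrease $L$. This proves (b). ∎

## Appendix D. Proofs of the convergence results

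Call a sequence of laws $P_n$ *admissible* if $P_n\to P_*$ weakly and each $\log f_{\mu,\sigma}$ is uniformly integrable under $(P_n)$. The constant sequence $P_*$ is admissible. The empirical laws are admissible almost surely: the strong law handles rational $(1/\sigma,\mu/\sigma)$, and convexity extends uniform integrability to all parameters.

Define
$$
\Gamma_P(\theta)=\sup_{\theta'}F_P(\tau^\theta,\theta')-L_P(\theta)\ge0 .
$$
Along an EM sequence, $\Gamma_P(\theta_t)\le L_P(\theta_{t+1})-L_P(\theta_t)$. At a stationary point, $\Gamma_{P_*}=0$. This is because $F_{P_*}(\tau^\theta,\cdot)$ is concave in $(w,1/\sigma,\mu/\sigma)$ and has the same gradient as $L$ at $\theta$.

**Lemma 2 (Limit points).** *Let $(P_n)$ be admissible, and let $\theta_n$ be parameters with at most $k$ components such that $L_{P_n}(\theta_n)$ is bounded below. Along a subsequence, $L_{P_n}(\theta_n)\to\lambda$ and the densities converge locally uniformly to $Wp$, where $p\in\mathcal M_k$, $0<W\le1$ and*
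$$
\lambda\le L(p)+\log W. \tag{9}
$$
*If also $\Gamma_{P_n}(\theta_n)\to0$, then $W=1$, $L(p)=\lambda$ and $p$ is stationary. In that case the scales and mixing distributions converge to those of $p$.*

*Proof.* We may assume that the number of components is constant. The tail bound on $f$ gives
$$
L_{P_n}(\theta)\le C-\log\sigma-\frac c\sigma\int\min_i|x-\mu_i|\,\mathrm dP_n(x). \tag{10}
$$
The density $p_*$ is bounded, and $P_n\to P_*$ uniformly over intervals. For large $n$, the integral in (10) is therefore bounded below by a positive constant independent of the locations. So $L_{P_n}$ is bounded above and $\sigma_n$ stays in a compact subset of $(0,\infty)$.

Pass to a subsequence along which the likelihoods, scales and weights converge, and the locations converge in $[-\infty,\infty]$. Let $I$ index the components with positive limiting weight and finite limiting location. The densities converge locally uniformly to $\bar p=\sum_{i\in I}w_if_{\mu_i,\sigma}$ and are uniformly bounded.

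By Skorokhod's representation, take $X_n\sim P_n$ with $X_n\to X\sim P_*$ almost surely. The reverse Fatou lemma gives $\lambda\le\mathrm E\log\bar p(X)$. Thus $I$ is nonempty, and (9) holds with $W=\sum_{i\in I}w_i$ and $p=\bar p/W$.

The posterior probabilities satisfy $\tau_i^{\theta_n}(X_n)\to\tau_i(X)$, where $\tau$ is the posterior under $p$ and vanishes outside $I$. By uniform integrability, $F_{P_n}(\tau^{\theta_n},\theta')\to F_{P_*}(\tau,\theta')$ for each fixed $\theta'$. If $\Gamma_{P_n}(\theta_n)\to0$, it follows that
$$
F_{P_*}(\tau,\theta')\le\lambda\qquad\text{for all }\theta' .
$$
Letting the weights outside $I$ tend to zero extends this bound to parameters indexed by $I$. At the parameter of $p$ it reads $L(p)\le\lambda$. Together with (9), this gives $W=1$ and $L(p)=\lambda$. The parameter of $p$ thus maximises $F_{P_*}(\tau,\cdot)$, so $p$ is stationary. Since $W=1$, the weights outside $I$ tend to zero, and the mixing distributions converge weakly. ∎

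*Proof of Theorem 4.* Suppose that $\lambda_{m-1}=L(p_*)$. Applying (9) to a maximising sequence gives $p\in\mathcal M_{m-1}$ with $L(p)\ge L(p_*)$. Then $p=p_*$, contrary to Proposition 1(b). So $\lambda_{m-1}<L(p_*)$.

For (a), $L(\theta_t)$ increases to a limit $\lambda>\lambda_{m-1}$, and hence $\Gamma_{P_*}(\theta_t)\to0$. By Lemma 2, every subsequence has a further subsequence converging to a stationary $p$ with $L(p)=\lambda$. This $p$ has order at least $m$, so $p=p_*$ by Theorem 1. Proposition 1(b) identifies its scale and mixing distribution, which proves (a).

For (b), work on the event that the empirical laws $P_n$ are admissible. Then $L_{P_n}(\theta_0)\to L(\theta_0)$ for every $\theta_0$. For each large $n$, (10) bounds the nondecreasing sequence $L_{P_n}(\theta_{n,t})$, so $\Gamma_{P_n}(\theta_{n,t})\to0$ as $t\to\infty$. If (b) failed, there would be $\varepsilon>0$ and, for infinitely many $n$, times $t_n$ with
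$$
d(\theta_{n,t_n})\ge\varepsilon,\qquad\Gamma_{P_n}(\theta_{n,t_n})\le1/n .
$$
Lemma 2 would give a stationary subsequential limit $p$ with $L(p)\ge L(\theta_0)>\lambda_{m-1}$. As before, $p=p_*$, which contradicts $d(\theta_{n,t_n})\ge\varepsilon$.

In the setting of Corollary 2, only (10) needs to change. Every projection of $X$ on a unit vector has density at most $(2\pi)^{-1/2}$. Expanding the quadratic form in an eigenbasis of $\Sigma$, with eigenvalues $e_1,\ldots,e_d$, gives
$$
L(\theta)\le-\sum_{l=1}^d\Big(\tfrac12\log e_l+\frac{c_k}{e_l}\Big)
$$
for some $c_k>0$. So $\Sigma$ stays in a compact set of positive-definite matrices. Identifiability follows from the linear independence of distinct normal densities, and the rest of the proofs of Lemma 2 and part (a) is unchanged. ∎

*Proof of Proposition 2.* Choose $\eta\in(0,1/2)$ with $\eta-2\log(1-\eta)<\Delta$. Let $\tilde f_N=N^{-1}\sum_{i=1}^Nf_{Z_i,h}$, where the $Z_i$ are independent draws from $f$.

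For small $h$, unimodality gives
$$
\tfrac12\min\{f(z-1),f(z+1)\}\le(f*f_{0,h})(z)\le\sup f .
$$
By dominated convergence, we can choose $h_0$ so that $\mathrm{KL}(f\,\|\,f*f_{0,h})<\eta$ for all $h\le h_0$.

Fix such an $h$. Almost surely, $\tilde f_N\to f*f_{0,h}$ pointwise. A positive fraction of the draws lies in $[-1,1]$, so eventually
$$
c\min(f_{-1,h},f_{1,h})\le\tilde f_N\le h^{-1}\sup f
$$
for some $c>0$. Dominated convergence gives $\mathrm{KL}(f\,\|\,\tilde f_N)\to\mathrm{KL}(f\,\|\,f*f_{0,h})$ almost surely. Fix $N$ such that $\mathrm{KL}(f\,\|\,\tilde f_N)\le\eta$ with probability at least $1-\eta/2$.

Group the initial locations by the true component that generated them, and divide each group into blocks of size $N$. Call a block from component $i$ *good* if the equally weighted mixture $g$ of its fitted components satisfies $\mathrm{KL}(f_{\nu_i,\sigma_*}\,\|\,g)\le\eta$. Given the component labels, the blocks are independent. By affine invariance, each is good with probability at least $1-\eta/2$.

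Suppose that $k\pi_{\min}\ge2N/\eta$. By the Chernoff and Hoeffding inequalities, component $i$ supplies at least $(1-\eta)k\pi_i/N$ complete blocks, of which a fraction at least $1-\eta$ is good, except with probability $2e^{-c'k\pi_i}$. Here $c'>0$ depends only on $\eta$ and $N$. For sufficiently large $C$, these events hold for all $i$ with probability at least $1-\delta$.

Let $g_i$ be the average of the good blocks from component $i$. The initial density then satisfies $p_0\ge(1-\eta)^2\sum_i\pi_ig_i$. Joint convexity of the divergence gives
$$
\mathrm{KL}(p_*\,\|\,p_0)\le-2\log(1-\eta)+\sum_i\pi_i\,\mathrm{KL}(f_{\nu_i,\sigma_*}\,\|\,g_i)\le\eta-2\log(1-\eta)<\Delta ,
$$
which implies (4). ∎

## References

arXiv:2612.34252 (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. Preprint.

Braess, D. (1986). *Nonlinear Approximation Theory*. Springer.

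Cai, T. T., Ma, J., and Zhang, L. (2019). CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *Annals of Statistics*, 47.

Chen, Y., Song, D., Xi, X., and Zhang, Y. (2024). Local minima structures in Gaussian mixture models. *IEEE Transactions on Information Theory*, 70. arXiv:2009.13040.

Daskalakis, C., Tzamos, C., and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. In *Conference on Learning Theory*.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I., and Yu, B. (2020). Sharp analysis of expectation-maximization for weakly identifiable models. In *Artificial Intelligence and Statistics*.

Evans, L. C. (2010). *Partial Differential Equations*, 2nd edition. American Mathematical Society.

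Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. In *Advances in Neural Information Processing Systems*.

Jones, R. C. and Karlovitz, L. A. (1970). Equioscillation under nonuniqueness in the approximation of continuous functions. *Journal of Approximation Theory*, 3.

Kalai, A. T., Moitra, A., and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. In *Symposium on Theory of Computing*.

Karlin, S. (1968). *Total Positivity*, Volume I. Stanford University Press.

Li, J. Q. and Barron, A. R. (1999). Mixture density estimation. In *Advances in Neural Information Processing Systems*.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Annals of Statistics*, 17.

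Lindsay, B. G. and Roeder, K. (1997). Moment-based oscillation properties of mixture models. *Annals of Statistics*, 25.

Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*. Kluwer.

Schoenberg, I. J. (1951). On Pólya frequency functions. I. The totally positive functions and their Laplace transforms. *Journal d'Analyse Mathématique*, 1.

Srebro, N. (2007). Are there local maxima in the infinite-sample likelihood of Gaussian mixture estimation? In *Conference on Learning Theory*.

Ueda, N., Nakano, R., Ghahramani, Z., and Hinton, G. E. (2000). SMEM algorithm for mixture models. *Neural Computation*, 12.

Xu, J., Hsu, D., and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. In *Advances in Neural Information Processing Systems*.

Xu, J., Hsu, D., and Maleki, A. (2018). Benefits of over-parameterization with EM. In *Advances in Neural Information Processing Systems*.

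Zhou, M., Xu, W., Fazel, M., and Du, S. S. (2025). Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.
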